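# Optimal stopping on semi-Markov processes with unknown horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider stopping at the jump epochs of a regular semi-Markov process (SMP), with a running cost and a penalty that is due only if one stops before the horizon. We ask how much is lost by not knowing the horizon. Suppose that the optimal infinite-horizon cost-to-go is at most $M$ in every state and at every age of the current sojourn. We prove that, for each initial state, one randomized stopping time is within $M/e$ of optimal for all horizons simultaneously, and that $1/e$ is best possible. More generally, we determine all continuous, concave, nondecreasing guarantees that hold throughout this class. A second result concerns sojourn times that are new better than used in expectation and independent of the next state, as in Markov chains. If the penalty is at most $G$ and the mean cost of a sojourn is at most $\theta$, the exact worst-case loss is $\max_{k\ge1}k\theta(1+\theta/G)^{-k}$. We also give an algorithm that approaches the bound $M/e$ for deterministic horizons.

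## 1. Introduction

Optimal stopping of SMPs with infinite horizon was studied by Boshuizen & Gouweleeuw [3] and Chen et al. [4]. In [5], Chen, Guo and Liao treat a finite horizon $T$. One pays a running cost until stopping or until $T$, and pays a penalty only if one stops before $T$, as when a lease is broken. They show that it is optimal to stop when the pair formed by the remaining horizon and the state enters a certain set, and they construct $\varepsilon$-$T$-optimal stopping times. These rules all use $T$. This raises the question studied here: *for which $\varepsilon$ can a single stopping time be $\varepsilon$-$T$-optimal for every $T$ at once?*

With one state, this is the additive version of the ski rental problem of Karlin et al. [11], in which the constant $1/e$ comes from an elementary calculation. Bienkowski [2] allows prices to fluctuate and compares with the offline optimum. Hartline et al. [9] allow random rents of unknown law, with a fixed price and a known horizon. In the theory of prophet inequalities, Jones [10] and Samuel-Cahn [13] obtain the additive constant $1/e$ for independent bounded variables with an observation cost, and Giambartolomei et al. [8] study i.i.d. rewards with a random horizon. Our benchmark is different from all of these: it knows the horizon and the law of the process, but not the future path. To our knowledge, this comparison has not been made for random, dependent rents and penalties.

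Let $v(x)$ be the infinite-horizon value, and suppose that the corresponding cost-to-go is at most $M$ in every state and at every age. We construct a randomized stopping time, depending on the model and on the initial state $x$, whose loss is at most
$$v(x)e^{-v(x)/M}\le M/e$$
for every horizon, even a horizon that depends on the observed path. The bound is sharp for each value of $v(x)$. It is one case of a complete description of the concave guarantees (Theorem 4.1), which also yields a sharp inequality for a horizon of known distribution (Corollary 4.1). For Markov chains, and for a larger class of SMPs, we find the exact constant in terms of the largest penalty and the largest mean sojourn cost, and show that a one-state model is the worst (Theorem 4.2). These results do not follow from a comparison along each path, since a prophet can gain nearly $M/2$ (Example 4.1). They rest on one discrete-time inequality, Theorem 3.1, which is transferred to SMPs by discretization and a minimax argument.

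Section 2 sets up the model. Section 3 contains the discrete-time results. The main theorems, the examples and the algorithm are in Section 4.

## 2. Stopping problem on semi-Markov processes with unknown horizon

**Notation.** We write $a\wedge b=\min\{a,b\}$, $a^+=\max\{a,0\}$ and $\inf\emptyset=\infty$. The indicator of $B$ is $\mathbf 1_B$, and $\delta_a$ is the Dirac measure at $a$.

Let $E$ be a Borel space and $Q(t,B|x)$ a semi-Markov kernel with $Q(0,E|x)=0$ and $Q(\infty,E|x)=1$. The successive states are $X_0,X_1,\dots$, the sojourn times are $T_1,T_2,\dots$, and $S_n=T_1+\dots+T_n$. Put $Y_n=(X_0,T_1,X_1,\dots,T_n,X_n)$ and $\mathscr F_n=\sigma(Y_n)$. Under $\mathbb P_x$ we have $X_0=x$ and
$$\mathbb P_x(T_{n+1}\le t,\ X_{n+1}\in B\mid\mathscr F_n)=Q(t,B|X_n).$$
Throughout, the process is *regular*, that is, $S_n\to\infty$ almost surely. We discard the null set on which this fails or some $T_n$ vanishes. Set $S_\infty=\infty$ and $X(t)=X_n$ for $S_n\le t<S_{n+1}$.

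The cost rate $c$ and the penalty $g$ are measurable functions from $E$ to $[0,\infty)$, and $C(t)=\int_0^tc(X(s))\,ds$.

Let $\Gamma$ be the set of $(\mathscr F_n)$-stopping times with values in $\{0,1,\dots,\infty\}$. A *randomized* stopping time has the form $\tau=\inf\{n:F_n\ge\zeta\}$, where $0\le F_0\le F_1\le\dots\le1$ is adapted and $\zeta$ is an independent uniform variable. These form the set $\Gamma_R$. Mixing stopping times amounts to averaging the sequences $(F_n)$. Randomization does not lower the infimum of a single expected cost.

**Definition 2.1.** A *horizon* is a random variable $\sigma\in[0,\infty]$ such that, for each $n$, there is an $\mathscr F_n$-measurable $\sigma_n\in[0,\infty]$ with $\sigma\wedge S_{n+1}=\sigma_n\wedge S_{n+1}$.

Constants $T\in[0,\infty]$, the times $S_k+T$ and entrance times of $X(\cdot)$ are horizons. As in [5], define
$$R^\sigma_\tau=C(S_\tau\wedge\sigma)+g(X_\tau)\mathbf 1_{\{S_\tau<\sigma\}},\qquad V^\tau(\sigma,x)=\mathbb E_x[R^\sigma_\tau],\qquad V^*(\sigma,x)=\inf_{\tau\in\Gamma}V^\tau(\sigma,x).$$
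On each path, $R^\sigma_\tau$ is nondecreasing and left-continuous in $\sigma$.

**Definition 2.2.** A stopping time $\tau\in\Gamma_R$ is *uniformly $\varepsilon$-optimal at $x$* if $V^\tau(\sigma,x)\le V^*(\sigma,x)+\varepsilon$ for every horizon $\sigma$.

We need the usual value iteration when the horizon is independent of the process and has a known law $\mu$ on $[0,\infty]$. Let $Z(t)=\mu((t,\infty])$, $W_0=0$ and
$$W_{n+1}(t,y)=\min\Big\{Z(t)g(y),\ \mathbb E_y\Big[c(y)\int_t^{t+T_1}Z(s)\,ds+W_n(t+T_1,X_1)\Big]\Big\}.\tag{2.1}$$
The case $\mu=\delta_T$ of the following standard lemma is in [5].

**Lemma 2.1.** *The functions $W_n$ increase to a measurable fixed point $W_\mu$ of (2.1). The stopping time*
$$\tau_\mu=\inf\{n:W_\mu(S_n,X_n)=Z(S_n)g(X_n)\}$$
*minimizes $\int V^\tau(T,x)\,\mu(dT)$, and the minimum is $W_\mu(0,x)$.*

*Proof.* The first claim follows from monotone convergence. By Fubini's theorem, the averaged cost is the cost with rate $Z(t)c$ and penalty $Z(t)g$. Iterate the fixed-point equation up to $\tau_\mu\wedge n$ and drop the nonnegative remainder. As $n\to\infty$, this bounds the cost of $\tau_\mu$ by $W_\mu(0,x)$. Conversely, backward induction shows that $W_n(0,x)$ is at most the expected cost that any $\tau$ incurs on $[0,S_n)$. ∎

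Taking $\mu=\delta_\infty$, we see that $v(y):=V^*(\infty,y)$ is measurable and is attained by stopping on the first visit to $D=\{v=g\}$. Whenever $\mathbb P_y(T_1>t)>0$, define the cost-to-go at age $t\ge0$ by
$$v(y,t)=\mathbb E_y\big[c(y)(T_1-t)+v(X_1)\,\big|\,T_1>t\big].$$

**Assumption 2.1.** There is $M\in(0,\infty)$ such that $v(y,t)\le M$ for all such $(y,t)$.

**Remark 2.1.** The assumption gives $V^*(\sigma,y)\le v(y)=g(y)\wedge v(y,0)\le M$. It holds with $M=G+\theta$ if $g\le G$ and
$$c(y)\,\mathbb E_y[T_1-t\mid T_1>t]\le\theta\quad\text{for all such }(y,t).\tag{2.2}$$

## 3. On discrete-time stopping problems with several horizons

This section uses no Markov property. Let $(\mathscr G_j)_{j\ge0}$ be a filtration with $\mathscr G_0$ trivial, and write $\mathbb E_j=\mathbb E[\,\cdot\,|\mathscr G_j]$. Randomized stopping times $\kappa$ are described by adapted sequences $(F_j)$ as above, with $F_{-1}=0$.

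The first lemma is a form of the minimax theorem [6], combined with the compactness of randomized stopping times [1]. Kesselheim et al. [12] use this route systematically for online algorithms.

**Lemma 3.1.** *For $i$ in an arbitrary set $I$, let $b_i\in\mathbb R$ and*
$$K_i(\kappa)=\mathbb E\sum_{j\ge0}\big[\xi^i_j(1-F_j)+\eta^i_j(F_j-F_{j-1})\big],$$
*where $\xi^i_j,\eta^i_j$ are nonnegative random variables. Suppose that $\inf_\kappa\sum_i\mu_iK_i(\kappa)\le\sum_i\mu_ib_i$ for every finitely supported probability $\mu$ on $I$. Then some randomized $\kappa$ satisfies $K_i(\kappa)\le b_i$ for all $i$.*

*Proof.* The sequences $(F_j)$ form a convex set, which is compact in the product of the weak topologies of $L^2(\mathscr G_j)$. Define $K_{i,m}$ by keeping the terms $j\le m$ and truncating $\xi^i_j,\eta^i_j$ at $m$. These functionals are affine and continuous, and they increase to $K_i$.

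For a finite set $A$ of pairs $(i,m)$, the range of $(K_{i,m}-b_i)_{(i,m)\in A}$ is compact and convex. If it missed $(-\infty,0]^A$, strict separation would give a convex combination of these functionals with a positive minimum. This contradicts the hypothesis, because $K_{i,m}\le K_i$. So the closed sets $\{K_{i,m}\le b_i\}$ have the finite intersection property, and any common point will do. ∎

All expected costs in this paper have the form $K_i$.

Fix $G,\theta>0$, adapted penalties $p_j\in[0,G]$ and adapted rents $r_j\in[0,\theta]$. A *discrete horizon* $h=(\alpha_j,\beta_j)_{j\ge0}$ consists of $\mathscr G_j$-measurable, $\{0,1\}$-valued variables with
$$\alpha_0\ge\beta_0\ge\alpha_1\ge\beta_1\ge\cdots.$$
Here $\alpha_j$ says whether the $j$-th penalty applies, and $\beta_j$ whether the $j$-th rent applies. Put
$$L(\kappa,h)=\sum_{j<\kappa}\beta_jr_j+\alpha_\kappa p_\kappa\mathbf 1_{\{\kappa<\infty\}},\qquad U(\kappa,h)=\mathbb E[L(\kappa,h)],\qquad U^*(h)=\inf_\kappa U(\kappa,h).$$
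The constant that governs the problem is
$$\gamma(\theta)=\max_{k\ge1}k\theta(1+\theta)^{-k}.$$

Let $q=1/(1+\theta)$. Let $\phi:\mathbb R\to(0,\infty)$ be the piecewise linear interpolation of the values $\phi(k\theta)=q^k$, $k\in\mathbb Z$. It is convex, so it is the maximum of its linear pieces:
$$\phi(a)=\max_{k\in\mathbb Z}q^k(1+k\theta-a).$$
Thus $\phi(a)=1-qa$ on $[0,\theta]$, and $\phi(1)=\gamma(\theta)$. In particular, $\gamma(\theta)\to1/e$ as $\theta\downarrow0$. Set $\psi(a)=e^a\phi(a)$.

**Lemma 3.2.**

(a) *We have $\phi(a-s)\le(1+s)\phi(a)$ for $0\le s\le\theta$, and $\psi$ is nondecreasing.*

(b) *Let $0\le r\le\theta$, $0<w\le1$, $r\le a\le\lambda\le1$ and $a\le\lambda(r+w)$. Then $\lambda':=(a-r)/w$ satisfies $\lambda'\le\lambda$ and*
$$w\,\psi(\lambda')e^r\le(w+r)\,\psi(\lambda).\tag{3.1}$$

*Proof.* (a) The function $s\mapsto\phi(a-s)-(1+s)\phi(a)$ is convex and vanishes at $0$ and $\theta$. This gives the inequality. Monotonicity of $\psi$ follows from $1+s\le e^s$.

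(b) Since $a-r\le\lambda w$, we have $\lambda'\le\lambda$. If $w+r\le1$, then $w/(w+r)\le1-r\le e^{-r}$, and (3.1) follows from (a).

If $w+r>1$, put $y=\lambda'(1-w)$. Then $0\le y\le1-w<r$ and $\lambda'=a-(r-y)$. By (a) and $e^y\le1/(1-y)$,
$$\psi(\lambda')e^r=e^{a+y}\phi\big(a-(r-y)\big)\le\psi(a)\,\frac{1+r-y}{1-y}\le\psi(\lambda)\Big(1+\frac rw\Big).\qquad∎$$

The next theorem compares a stopper who is told which horizon applies with one who knows only its probability. The truncation level $a$ is what makes an induction possible.

**Theorem 3.1.** *Let $h^i$ be finitely many discrete horizons, let $\mu$ be a probability vector, and put $N=\inf_\kappa\sum_i\mu_iU(\kappa,h^i)$. Then*
$$\sum_i\mu_i\big(U^*(h^i)\wedge a\big)\ \ge\ N\big(1-\gamma(\theta/G)\,e^{1-a/G}\big),\qquad0\le a\le N.\tag{3.2}$$

*Proof.* By scaling, we may take $G=1$. Suppose first that there is a deterministic $l$ with $\alpha^i_l=0$ for all $i$. Write $\bar\alpha_j=\sum_i\mu_i\alpha^i_j$ and $\bar\beta_j=\sum_i\mu_i\beta^i_j$. Starting from $u^i_l=N_l=0$, define
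$$u^i_j=\min\{\alpha^i_jp_j,\ \beta^i_jr_j+\mathbb E_ju^i_{j+1}\},\qquad N_j=\min\{\bar\alpha_jp_j,\ \bar\beta_jr_j+\mathbb E_jN_{j+1}\}.$$
Then $u^i_0=U^*(h^i)$ and $N_0=N\le1$.

We prove the following statement by backward induction on $j$. If $b,a,\lambda$ are $\mathscr G_j$-measurable and
$$0\le b\le N_j,\qquad0\le a\le\lambda\le1,\qquad a\bar\alpha_j\le\lambda b,\tag{3.3}$$
then
$$\sum_i\mu_i(u^i_j\wedge a)\ \ge\ b\big(1-\psi(\lambda)e^{-a}\big).\tag{3.4}$$
Since $\psi(1)=e\gamma(\theta)$, the choice $j=0$, $b=N$, $\lambda=1$ gives (3.2).

Inequality (3.4) is trivial where $b=0$, and hence for $j=l$. Assume the statement for $j+1$, and work on $\{b>0\}$. There $\bar\alpha_j>0$ and $a\bar\alpha_j\le b\le\bar\alpha_jp_j$, so $a\le p_j$. Writing $r=r_j$, we obtain
$$u^i_j\wedge a=\big(\beta^i_jr+\mathbb E_ju^i_{j+1}\big)\wedge a,\tag{3.5}$$
where both sides vanish if $\beta^i_j=0$. Put $z=\bar\beta_j$ and $\bar N=\mathbb E_jN_{j+1}$. Since $N_{j+1}\le\bar\alpha_{j+1}\le z$,
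$$0<b\le zr+\bar N\le z(1+\theta).\tag{3.6}$$

*On the event $\{a\le r\}$.* By (3.5) and (3.6), the left side of (3.4) equals $za$, and
$$za\ge bqa=b\big(1-\phi(a)\big)\ge b\big(1-\psi(\lambda)e^{-a}\big).$$

*On the event $\{a>r\}$.* Put $w=b/z-r$. From $az\le a\bar\alpha_j\le\lambda b$ we get $a\le\lambda(r+w)$, and hence $w>0$. From (3.6) we get $zw\le\bar N\le z$. So Lemma 3.2(b) applies, with $\lambda'=(a-r)/w$. Define
$$\Lambda=N_{j+1}/\bar N,\qquad b'=zw\Lambda,\qquad a'=(a-r)\Lambda,$$
and set $b'=a'=\lambda'=0$ off the event under consideration. On this event $\mathbb E_j\Lambda=1$ and $w\Lambda\le N_{j+1}/z\le1$. Therefore
$$b'\le N_{j+1},\qquad a'=\lambda'w\Lambda\le\lambda'\le1,\qquad a'\bar\alpha_{j+1}\le a'z=\lambda'b'.$$
Thus $(b',a',\lambda')$ satisfies (3.3) at time $j+1$.

Because $\mathbb E_ja'=a-r$, equation (3.5) gives
$$u^i_j\wedge a\ge\beta^i_jr+\mathbb E_j[u^i_{j+1}\wedge a'].$$
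The function $y\mapsto ye^{-y}$ is concave on $[0,1]$, so Jensen's inequality applied to $a'$ gives $\mathbb E_j[\Lambda e^{-a'}]\le e^{r-a}$. Using the induction hypothesis and then (3.1),
$$\sum_i\mu_i(u^i_j\wedge a)\ \ge\ zr+zw-zw\,\psi(\lambda')e^{r-a}\ \ge\ b-b\,\psi(\lambda)e^{-a}.$$
This completes the induction.

For general horizons, let $h^{i,l}$ be obtained from $h^i$ by setting $\alpha^i_j=\beta^i_j=0$ for $j\ge l$. The corresponding values $N^{(l)}$ increase to some $N'\le N$. Apply Lemma 3.1 to the increasing family $K_l=\sum_i\mu_iU(\cdot,h^{i,l})$, with all bounds equal to $N'$. It gives one $\kappa$ with $K_l(\kappa)\le N'$ for all $l$, so $N'=N$ by monotone convergence. Now apply the first part at level $a\wedge N^{(l)}$, use $U^*(h^{i,l})\le U^*(h^i)$, and let $l\to\infty$. ∎

**Corollary 3.1.** *There is a randomized $\kappa$ such that $U(\kappa,h)\le U^*(h)+G\gamma(\theta/G)$ for every discrete horizon $h$.*

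*Proof.* Taking $a=N$ in (3.2) gives
$$N-\sum_i\mu_iU^*(h^i)\le\gamma(\theta/G)\,Ne^{1-N/G}\le G\gamma(\theta/G).$$
Now apply Lemma 3.1. ∎

## 4. Existence and computation of horizon-free stopping times

We begin by transferring Theorem 3.1 to SMPs. A horizon can end in the middle of a sojourn, so we insert artificial decision times there.

**Proposition 4.1.** *Suppose that Assumption 2.1 holds, and fix $x\in E$. Let $\sigma^i$ be finitely many horizons, let $\mu$ be a probability vector, and put $W=\inf_\tau\sum_i\mu_iV^\tau(\sigma^i,x)$. Then*
$$\sum_i\mu_i\big(V^*(\sigma^i,x)\wedge a\big)\ \ge\ W\big(1-e^{-a/M}\big),\qquad0\le a\le W.\tag{4.1}$$

*Proof.* Fix $\delta>0$ and put $\ell(y)=\delta/(1+c(y))$. Enumerate the times
$$S_n+k\ell(X_n),\qquad n\ge0,\quad0\le k<T_{n+1}/\ell(X_n),$$
as $0=t_0<t_1<\cdots$. Then $t_j\to t_\infty:=\infty$. Define $n_j$ by $S_{n_j}\le t_j<S_{n_j+1}$, and let $\mathscr G_j$ be generated by $(t_j,n_j,Y_{n_j})$. This is a filtration.

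The event $\{n_j=n,\ t_j=S_n+k\ell(X_n)\}$ is the intersection of an $\mathscr F_n$-event with $\{T_{n+1}>k\ell(X_n)\}$. Hence, given $\mathscr G_j$, the current sojourn and the next state have law $Q(\cdot|X_{n_j})$ conditioned on the sojourn exceeding $t_j-S_{n_j}$. The later jumps follow $Q$. Set
$$r_j=\mathbb E_j[C(t_{j+1})-C(t_j)]\le\delta,\qquad p_j=\begin{cases}v(X_{n_j}),&t_j=S_{n_j},\\ v(X_{n_j},t_j-S_{n_j}),&t_j>S_{n_j}.\end{cases}$$
Then $p_j\le M$.

To a horizon $\sigma$ associate $\alpha_j=\beta_j=\mathbf 1_{\{t_j<\sigma\}}$. This is a discrete horizon $h$, because $\{t_j<\sigma\}=\{t_j<\sigma_{n_j}\}$. The cost accrued between consecutive grid times is at most $\delta$. So for every $(\mathscr G_j)$-stopping time $\kappa$,
$$0\le U(\kappa,h)-\mathbb E_x\big[C(t_\kappa\wedge\sigma)+p_\kappa\mathbf 1_{\{t_\kappa<\sigma\}}\big]\le\delta.\tag{4.2}$$

Given $\rho\in\Gamma$, the equation $t_\kappa=S_\rho$ defines a $(\mathscr G_j)$-stopping time, and $p_\kappa=v(X_\rho)\le g(X_\rho)$ on $\{\rho<\infty\}$. By (4.2),
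$$U^*(h)\le V^*(\sigma,x)+\delta.\tag{4.3}$$

Conversely, given $\kappa$, put $\tau=\inf\{n:S_n\ge t_\kappa,\ X_n\in D\}$. This belongs to $\Gamma$ and does not depend on $\sigma$. We have
$$R^\sigma_\tau\le C(t_\kappa\wedge\sigma)+\mathbf 1_{\{t_\kappa<\sigma\}}\Big[C(S_\tau)-C(t_\kappa)+g(X_\tau)\mathbf 1_{\{\tau<\infty\}}\Big].$$
On $\{\kappa=j\}$, the bracket has conditional expectation $p_j$ given $\mathscr G_j$, by Lemma 2.1. Hence $V^\tau(\sigma,x)\le U(\kappa,h)$. The value $N$ of Theorem 3.1 is therefore at least $W$.

Let $0<a\le W$. For small $\delta$, the factor $1-\gamma(\delta/M)e^{1-a/M}$ is positive. Theorem 3.1 and (4.3) then give
$$\delta+\sum_i\mu_i\big(V^*(\sigma^i,x)\wedge a\big)\ge W\big(1-\gamma(\delta/M)e^{1-a/M}\big).$$
Letting $\delta\downarrow0$ proves (4.1). ∎

For $0\le w\le M$, let $\xi_w\ge0$ be a random variable with $\mathbb P(\xi_w>t)=(w/M)e^{-t/M}$ for $t\ge0$. Then
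$$\mathbb E[\xi_w\wedge a]=w(1-e^{-a/M}),\qquad a\ge0.\tag{4.4}$$
These laws determine which guarantees are possible.

**Theorem 4.1. (Horizon-free guarantees)** *Let $0<\bar w\le M$, and let $H:[0,\bar w]\to\mathbb R$ be continuous, concave and nondecreasing. The following are equivalent.*

(a) *$\mathbb E[H(\xi_w\wedge w)]\ge w$ for all $w\in[0,\bar w]$.*

(b) *For every model satisfying Assumption 2.1 with constant $M$, and every $x$ with $v(x)\le\bar w$, there is $\tau\in\Gamma_R$ such that*
$$V^\tau(\sigma,x)\le H\big(V^*(\sigma,x)\big)\quad\text{for every horizon }\sigma.$$

(c) *Statement (b) holds for two-state models with constant sojourn times and for constant finite horizons.*

*Proof.* (a)⇒(b). Take $\sigma^i$, $\mu$ and $W$ as in Proposition 4.1. Then $W\le v(x)\le\bar w$. By concavity and monotonicity, there is a nonnegative measure $\nu$ such that
$$H(y)=H(0)+\int_{(0,W]}(y\wedge a)\,\nu(da),\qquad0\le y\le W.$$
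Integrating (4.1) against $\nu$ and using (4.4), we get
$$\sum_i\mu_iH\big(V^*(\sigma^i,x)\big)\ge\sum_i\mu_iH\big(V^*(\sigma^i,x)\wedge W\big)\ge\mathbb E[H(\xi_W\wedge W)]\ge W.$$
This is the hypothesis of Lemma 3.1 for the functionals $\tau\mapsto V^\tau(\sigma,x)$ and the bounds $H(V^*(\sigma,x))$.

(b)⇒(c) is immediate.

(c)⇒(a). Fix $0<w\le\bar w$ and $0<\delta<M$. Let $E=\{0,1\}$, let every sojourn last $\delta$, and let every jump lead to state $1$. Put
$$c\equiv1,\qquad g(0)=w,\qquad g(1)=M-\delta.$$
Assumption 2.1 holds, $v(0)=w$, and $V^*(T,0)\le T\wedge w$.

Draw the horizon as $T=\xi_w+\delta$. Stopping at $n=0$ costs $w$. Stopping at $n\in\{1,2,\dots,\infty\}$ has mean cost at least
$$w(1-e^{-n\delta/M})+(M-\delta)\frac wMe^{-n\delta/M}\ge w(1-\delta/M).$$
The process is deterministic, so the last bound holds for every $\tau\in\Gamma_R$. By (c),
$$w(1-\delta/M)\le\mathbb E\big[H((\xi_w+\delta)\wedge w)\big].$$
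Let $\delta\downarrow0$. The case $w=0$ follows by continuity. ∎

**Corollary 4.1.** *Suppose that Assumption 2.1 holds, and fix $x\in E$.*

(a) *Some $\tau\in\Gamma_R$ is uniformly $\varepsilon$-optimal at $x$ with $\varepsilon=v(x)e^{-v(x)/M}\le M/e$.*

(b) *For every probability $\mu$ on $[0,\infty]$, the value $W=W_\mu(0,x)$ satisfies*
$$\int V^*(T,x)\,\mu(dT)\ \ge\ W\big(1-e^{-W/M}\big)\ \ge\ W-M/e.$$

*The bound in (a) is best possible for each value of $v(x)\in(0,M]$, even for constant horizons. The first bound in (b) is approached at every level $W\in(0,M]$.*

*Proof.* Let $f(w)=\mathbb E[\xi_w\wedge w]=w(1-e^{-w/M})$.

(a) The case $v(x)=0$ is trivial. Otherwise, take $\bar w=v(x)$ and $H(y)=y+\varepsilon$. Condition (a) of Theorem 4.1 reads $\varepsilon\ge we^{-w/M}$ for all $w\le\bar w$, and this function of $w$ increases on $[0,M]$.

(b) Assume $W>0$. The function $f$ is convex on $[0,M]$ and $f'(W)>0$. Hence the affine function
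$$H(y)=W+\frac{y-f(W)}{f'(W)}$$
satisfies $H(f(w))\ge w$ on $[0,M]$. Take $\tau$ from Theorem 4.1 and integrate its guarantee against $\mu$. This gives $W\le H\big(\int V^*(T,x)\,\mu(dT)\big)$, which is the claim.

For sharpness, use the two-state model above. There $v(0)=w$ and $w(1-\delta/M)\le W\le w$, while the mean of $V^*(T,0)$ is at most $f(w)+\delta$. ∎

**Remark 4.1.** No finite ratio can be guaranteed. If $H(0)=0$, then $\mathbb E[H(\xi_w\wedge w)]\le(w/M)H(w)<w$ for small $w>0$.

Randomization is also needed. Take one state, $c=1$, $g=M-\delta$ and sojourns of length $\delta$. A rule in $\Gamma$ that stops at time $t$ loses at least $M-\delta$ for horizons just after $t$, and never stopping has unbounded loss.

The following example shows that the bound $M/e$ fails against a prophet, and that the stopping time must use the kernel.

**Example 4.1.** Let $E=\{0,\dots,n\}$, with unit sojourns and $g(k)=k/n$. From $0<k<n$ the process moves to $k\pm1$ with equal probabilities, and from $n$ it moves to $n-1$. State $0$ is absorbing. Let $c(n)=1/n$ and $c=0$ elsewhere, and start at $n$.

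The process $B_j=C(S_j)+g(X_j)$ is a uniformly integrable martingale with limit $C(\infty)$. So $v(n)=1$, and Assumption 2.1 holds with $M=1$. For $y\in\{0,1/n,\dots,1-1/n\}$, stop when $B_j=y$ or when $C(S_j)=y+1/n$. One of these happens by the time of absorption, and in the second case $B_j=1+y$. Optional stopping gives $\mathbb P(\min_jB_j\le y)\ge y$. Hence
$$\mathbb E\big[\min_jB_j\big]\le\frac12+\frac1{2n},$$
and a prophet gains nearly $M/2$.

Each path of this chain is itself a deterministic model, with $M=1+1/n$ and infinite-horizon value $\min_jB_j$. Averaging over paths shows that a rule which sees only the costs and penalties so far, and not the kernel, cannot guarantee a loss below $M/2$.

We next express the worst loss in terms of the penalty and the mean cost of a sojourn.

**Assumption 4.1.** The kernel has the form $Q(t,B|y)=\Phi(t|y)P(B|y)$. Each distribution function $\Phi(\cdot|y)$ has finite mean $m(y)$ and is new better than used in expectation:
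$$\int_t^\infty(1-\Phi(s|y))\,ds\le m(y)(1-\Phi(t|y)),\qquad t\ge0.$$

Constant and exponential sojourns satisfy this, so discrete-time Markov chains and regular Markov jump processes are covered.

**Theorem 4.2. (Exact loss)** *Suppose that Assumption 4.1 holds, $g\le G$ and $cm\le\theta$, where $G,\theta>0$. For each $x$, some $\tau\in\Gamma_R$ is uniformly $\varepsilon^*$-optimal at $x$, with*
$$\varepsilon^*=G\gamma(\theta/G)=\max_{k\ge1}\,k\theta\Big(\frac G{G+\theta}\Big)^k.$$
*This $\tau$ observes only the embedded chain $(X_n)$ and depends only on $x,P,g$ and $cm$. For all $G$ and $\theta$, the constant is best possible, already for one state, constant sojourns and constant horizons.*

*Proof.* Apply Corollary 3.1 to the filtration of the embedded chain, with $p_n=g(X_n)$ and $r_n=c(X_n)m(X_n)$. Call the resulting stopping time $\tau$. Fix a horizon $\sigma$ and $\rho\in\Gamma$. We show that $V^\tau(\sigma,x)\le V^\rho(\sigma,x)+\varepsilon^*$.

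First replace $\sigma$ by $\infty$ on $\{S_\rho<\sigma\}$. The result is again a horizon: replace $\sigma_n$ by $\infty$ on the $\mathscr F_n$-event $\{\rho\le n,\ S_\rho<\sigma\}$. The cost of $\rho$ is unchanged, and that of $\tau$ does not decrease. After this change, $s_n:=(\sigma_n-S_n)^+$ satisfies
$$s_n\in\{0,\infty\}\quad\text{on }\{\rho\le n\}.\tag{4.5}$$

Put $\alpha_n=\mathbf 1_{\{S_n<\sigma\}}$, $\beta_n=\mathbf 1_{\{S_{n+1}\le\sigma\}}=\mathbf 1_{\{T_{n+1}\le s_n\}}$ and $h=(\alpha_n,\beta_n)$. Realize the sojourns as $T_{n+1}=\Phi^{-1}(\zeta_{n+1}|X_n)$, with i.i.d. uniform variables $\zeta_n$ independent of the chain and of the randomization in $\tau$. For fixed $(\zeta_k)$, the variables $\alpha_n$, $\beta_n$ and $\mathbf 1_{\{\rho=n\}}$ are functions of $X_0,\dots,X_n$. Applying Corollary 3.1 conditionally on $(\zeta_k)$ and integrating, we get
$$\mathbb E_x[L(\tau,h)]\le\mathbb E_x[L(\rho,h)]+\varepsilon^*.\tag{4.6}$$

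The true running cost in the sojourn starting at $S_n$ is $c(X_n)(T_{n+1}\wedge s_n)$. Given $\mathscr F_n$, its mean exceeds that of $\beta_nr_n$ by
$$d_n=c(X_n)\Big[\int_0^{s_n}(1-\Phi(s|X_n))\,ds-m(X_n)\Phi(s_n|X_n)\Big].$$
Assumption 4.1 gives $d_n\ge0$, and (4.5) gives $d_n=0$ on $\{\rho\le n\}$. Therefore
$$V^\tau(\sigma,x)\le\mathbb E_x\Big[L(\tau,h)+\sum_{n\ge0}d_n\Big],\qquad V^\rho(\sigma,x)=\mathbb E_x\Big[L(\rho,h)+\sum_{n\ge0}d_n\Big].$$
Together with (4.6), this proves the upper bound.

For sharpness, take one state, unit sojourns, $c=\theta$ and $g=G$. Let $q=G/(G+\theta)$, let $K$ be geometric with $\mathbb P(K\ge k)=q^k$, and draw $T=K+\eta$ with $0<\eta<1$. Stopping at any $n\le\infty$ has mean cost at least
$$\theta\sum_{j=1}^nq^j+Gq^n=G.$$
A stopper who knows $T$ can stop at once if $K\ge k$, and never otherwise. The mean cost of this rule is at most
$$Gq^k+\theta\,\mathbb E[K\mathbf 1_{\{K<k\}}]+\theta\eta=G-k\theta q^k+\theta\eta.$$
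Maximize over $k$ and let $\eta\downarrow0$. ∎

For general kernels with $g\le G$ and (2.2), Corollary 4.1 gives the bound $Ge^{-G/(G+\theta)}$. We do not know the exact constant in terms of $(G,\theta)$ for that class. The next example shows that it can exceed the constant for Markov chains.

**Example 4.2.** Let $E=\{x,y,z\}$, $c\equiv1$, $g(x)=g(y)=1$ and $g(z)=0.8$, and let $\eta>0$ be small. From $x$, with equal probabilities, the process goes to $y$ after time $1$ or to $z$ after time $\eta$. From $y$ and from $z$ it goes to $y$ after time $1$. Then (2.2) holds with $\theta=G=1$, and $\gamma(1)=1/2$. Consider four horizons:

| weight | $\sigma$ if $X_1=y$ | $\sigma$ if $X_1=z$ | upper bound on $V^*(\sigma,x)$ |
|---|---|---|---|
| $0.4$ | $2\eta$ | $2\eta$ | $2\eta$ |
| $0.2$ | $1+\eta$ | $2\eta$ | $0.5+2\eta$ |
| $0.1$ | $1+\eta$ | $\infty$ | $0.9+\eta$ |
| $0.3$ | $\infty$ | $\infty$ | $1$ |

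The weighted mean of $V^*$ is at most $0.49+2\eta$. A single stopping time pays $1$ if it stops at once. Otherwise its weighted cost is at least $0.6+\min\{0.6,\,0.3+0.3\}=1.2$ when $X_1=y$, and at least $\min\{0.8,\,0.4+0.4\}=0.8$ when $X_1=z$. So it pays at least $1$ on average. Hence no stopping time is uniformly $\varepsilon$-optimal at $x$ with $\varepsilon<0.51-2\eta$.

We finish with a construction for constant horizons. It uses the multiplicative weights method of Freund & Schapire [7]; a similar scheme, with a finite cover and best responses, appears in [9]. The limits of (2.1) and the expected costs are taken to be evaluated exactly.

Fix $x\in E$ and $0<\eta\le1/2$. Put $K=\lceil1/\eta\rceil$, $n=\lceil\eta^{-3}\log(K+1)\rceil$ and
$$b_k=\sup\{T\in[0,\infty]:V^*(T,x)\le k\eta M\},\qquad0\le k\le K.\tag{4.7}$$
Note that $b_K=\infty$. Starting from $\omega_1(k)=1$, define for $m=1,\dots,n$
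$$\nu_m(k)=\frac{\omega_m(k)}{\sum_j\omega_m(j)},\qquad\mu_m=(1-\eta)\sum_k\nu_m(k)\delta_{b_k}+\eta\delta_\infty,\qquad\tau_m=\tau_{\mu_m},\tag{4.8}$$
$$\Delta_m(k)=V^{\tau_m}(b_k,x)-V^*(b_k,x),\qquad\omega_{m+1}(k)=\omega_m(k)\big(1+\eta^2\Delta_m(k)/M\big).\tag{4.9}$$

**Theorem 4.3. (Computation)** *Suppose that Assumption 2.1 holds, and let $\tau$ be drawn uniformly from $\tau_1,\dots,\tau_n$. Then*
$$V^\tau(T,x)\le V^*(T,x)+M/e+4\eta M\qquad\text{for all }T\in[0,\infty].$$

*Proof.* Lemma 3.1, applied to the horizons $T<b_k$, and monotone convergence give $V^*(b_k,x)\le k\eta M$. Given $T$, let $k$ be the least index with $T\le b_k$. Then
$$V^*(T,x)\ge V^*(b_k,x)-\eta M,\qquad V^\tau(T,x)\le V^\tau(b_k,x).$$
It therefore suffices to prove that $\bar\Delta(k):=n^{-1}\sum_m\Delta_m(k)\le M/e+3\eta M$ for every $k$.

Lemma 2.1 and Corollary 4.1(b) give
$$(1-\eta)\sum_k\nu_m(k)\Delta_m(k)+\eta\Delta_m(K)\le M/e.\tag{4.10}$$
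All terms are nonnegative, so
$$\Delta_m(k)\le V^{\tau_m}(\infty,x)\le M+\frac M{e\eta}\le\frac M\eta.$$
Use $(1+\eta)^s\le1+\eta s$ for $s=\eta\Delta_m(k)/M\in[0,1]$, and bound the growth of the total weight by (4.10). This yields
$$(1+\eta)^{n\eta\bar\Delta(k)/M}\le\sum_j\omega_{n+1}(j)\le(K+1)\exp\Big(\frac{n\eta^2}{e(1-\eta)}\Big).$$
Since $\log(1+\eta)\ge\eta/(1+\eta)$ and $\eta\le1/2$,
$$\bar\Delta(k)\le M(1+\eta)\Big(\eta+\frac1{e(1-\eta)}\Big)\le\frac Me+3\eta M.\qquad∎$$

**An algorithm (for a horizon-free stopping time)**

- *Step 1* (Initialization): Choose $\eta$. Compute the values $V^*(T,x)$ by (2.1) with $\mu=\delta_T$, and the horizons $b_k$ by (4.7). Set $m=1$ and $\omega_1\equiv1$.
- *Step 2* (Best response): Form $\mu_m$ by (4.8). Compute $W_{\mu_m}$ by (2.1), and let $\tau_m$ be the hitting time of Lemma 2.1.
- *Step 3* (Update): Compute $\Delta_m$ and $\omega_{m+1}$ by (4.9). If $m<n$, increase $m$ by one and return to Step 2.
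- *Step 4* (Output): Before the process starts, draw $m$ uniformly from $\{1,\dots,n\}$ and use $\tau_m$.
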